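# The Cost of Estimating an $h$-Dependent Pilot Bandwidth

Claude

*Autonomous unpublished manuscript*

**Keywords:** bootstrap bandwidth choice, $h$-dependent pilot bandwidth, kernel density estimation, oracle inequality, quadratic functional

**AMS:** 62G07, 62G20

## Abstract

The best pilot for a bootstrap estimate of the MISE depends on the bandwidth $h$ and on the unknown density. We study how much must be lost when the pilot is chosen from the data. For the Gaussian kernel, we give a rule for estimating the MISE curve (up to its constant term) or its slope. We compare its mean squared error with the smallest one over all pilot bandwidths and all pilot kernels with monotone squared Fourier transform.

For every bounded density and all bandwidths $h_n\in[n^{-3/2},1]$, the ratio of the two errors, averaged over $n\le N$ with weights $1/n$, is $O(D_N)$. Here $D_N$ is the length of the longest sequence of sample sizes, each at least twice the previous one, along which $h_n$ increases. For nonincreasing bandwidths, the ratio therefore exceeds $A$ only on a set of sample sizes of upper logarithmic density $O(1/A)$. For the slope, no estimator can improve the order $1/A$, or the order $D_N$ in a range extending to a multiple of $\log N/\log\log N$.

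The rule yields a bandwidth selector. At every density with a square integrable second derivative, its mean squared logarithmic error is, on the same average, within a constant factor of the linearized error of the best pilot.

## 1. Introduction

Plug-in and bootstrap bandwidth selectors can have relative error $n^{-1/2}$, against $n^{-1/10}$ for cross-validation (Jones, Marron and Park, 1991; Hall, Marron and Park, 1992). This requires a pilot bandwidth $g$ that suits the unknown density. Estimating $g$ calls for another pilot, and the regress is usually ended with a reference distribution, as in Sheather and Jones (1991). Loader (1999) shows how these methods fail when that specification is wrong.

Chacón (2007) and Chacón, Montanero and Nogales (2008) proposed a target that needs no smoothness assumption: the pilot $g_{0n}(h)$ that minimizes, for each $h$, the exact mean squared error of the estimated MISE. We ask whether a data-based pilot can do as well as this one at every density.

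The known results suggest that it cannot. The quantity being estimated is a quadratic functional, and adaptation for such functionals costs a logarithmic factor (Efromovich and Low, 1996), as it does for linear ones (Lepski, 1990; Brown and Low, 1996). Accordingly, the adaptive estimators of Laurent (2005) and Giné and Nickl (2008) lose a logarithm outside the root-$n$ range.

We show that, for a fixed bounded density, the total loss over all sample sizes is governed by how $h$ moves with $n$. If $h$ does not increase, the average loss is bounded (Theorem 2). If $h$ may increase, almost the whole logarithm can remain after averaging, whatever the estimator (Theorem 3). Bandwidth selection for densities with a square integrable second derivative falls on the favourable side (Theorem 4). These results concern orders of magnitude. We do not obtain leading constant one, or the second-order gain at fixed $h$ described by Chacón (2007).

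Several ideas are borrowed. Chiu (1991) selects bandwidths by cutting off the empirical characteristic function at a data-based frequency. Our cutoff applies a criterion of Akaike's type to standardized increments, and is related to Lepski's method. For linear estimators, Spokoiny and Willrich (2015) observe that the price of adaptation depends on the risk profile, and Bauer and Reiß (2008) avoid the logarithm by averaging over a prior on the signal. Van Erven, Grünwald and de Rooij (2012) use risk accumulated over sample sizes to reconcile AIC and BIC. Our lower bounds combine the random signs of Bickel and Ritov (1988) with the constrained risk argument of Brown and Low (1996).

## 2. Pilot bandwidth selection

Let $X_1,\dots,X_n$, $n\ge2$, be a sample from a bounded density $f$ with characteristic function $\varphi$, and write $R(f)=\int f^2$. For a bounded integrable function $w$ on $(0,\infty)$, put
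$$\theta(w)=\frac1\pi\int_0^\infty w|\varphi|^2,\qquad U(w)=\frac1{\pi n(n-1)}\sum_{i\ne j}\int_0^\infty w(t)\cos\{t(X_i-X_j)\}\,dt,$$
so that $\mathbb E U(w)=\theta(w)$.

Let $K$ be the standard Gaussian kernel, and let $h_{0n}$ minimize $M(h)=\mathrm{MISE}(h)-R(f)$. This function and its slope $S(h)=hM'(h)$ are
$$M(h)=\frac{R(K)}{nh}-\theta(v_h),\qquad S(h)=-\frac{R(K)}{nh}+\theta(s_h),$$
where, with $u=th$ and $a_n=(n-1)/n$,
$$v_h(t)=e^{-u^2/2}(2-a_ne^{-u^2/2}),\qquad s_h(t)=2u^2e^{-u^2/2}(1-a_ne^{-u^2/2}).$$

The no-diagonal bootstrap with symmetric pilot kernel $L$ and pilot bandwidth $g$ estimates $\theta(w)$ by $U(w\lambda)$. Here $\lambda(t)=\varphi_L(gt)^2$, and $\varphi_L$ is the Fourier transform of $L$. More generally, we call any nonincreasing $\lambda:(0,\infty)\to[0,1]$ a *pilot*. This covers the Gaussian kernel, its usual higher-order versions and the sinc kernel, with any $g$. It also covers cross-validation, which is $\lambda\equiv1$. The benchmark is the exact error of the best pilot,
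$$\mathrm{MSE}_{0n}(w)=\inf_\lambda\mathbb E\{U(w\lambda)-\theta(w)\}^2 .$$
For $w=v_h$ and the kernels just mentioned, this is at most the error at $g_{0n}(h)$. The slope matters more for selection, because it determines the minimizer, and there the best pilot can beat cross-validation by a power of $n$.

Both weights can be treated together. Fix $\Lambda\ge1$, $p\ge0$ and a measurable $\rho:(0,\infty)\to[0,1]$ such that $\rho=1$ on $(0,1]$ and $u'^2\rho(u')\le\Lambda u^2\rho(u)$ for $1\le u\le u'$. A measurable weight $w\ge0$ is said to have *scale* $h\in(0,1]$ if:

**(W1)** $w>0$ on $(0,1/h]$, and $\Lambda^{-1}\le w(t')/w(t)\le\Lambda(t'/t)^p$ for $0<t\le t'\le1/h$.

**(W2)** $\Lambda^{-1}\rho(th)\le w(t)/w(1/h)\le\Lambda\rho(th)$ for $t>1/h$.

For $v_h$ take $p=0$ and $\rho(u)=e^{-u^2/2}$ when $u>1$. For $s_h$ take $p=4$ and $\rho(u)=u^2e^{-u^2/2}$ when $u>1$. In both cases $\Lambda$ is an absolute constant.

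We now define the rule. Let $\ell\ge1$ be the integer with $2^{\ell-1}\le1/h<2^\ell$. Divide the frequencies into the bands
$$I_0=(0,1],\qquad I_j=(2^{j-1},2^j]\quad(1\le j<\ell),\qquad I_\ell=(2^{\ell-1},\infty),$$
and put
$$u_j(t)=2^{-j/2}\rho(th)1_{I_j}(t),\qquad z_j=n\theta(u_j),\qquad \hat z_j=nU(u_j).$$
Given a constant $\kappa\ge1$, let $\hat J$ be the smallest maximizer over $m\in\{0,\dots,\ell\}$ of
$$\sum_{j=1}^m(\hat z_j^2-\kappa).\tag{1}$$
The selected pilot $\hat\lambda_h$ is the indicator of $I_0\cup\dots\cup I_{\hat J}$. It corresponds to the sinc kernel with $\hat g(h)=2^{-\hat J}$ if $\hat J<\ell$, and to cross-validation, $\hat g(h)=0$, if $\hat J=\ell$.

## 3. Exact error bounds

The following condition only names the constants on which our bounds depend.

**(D)** $f\le B$, $|\varphi|^2\ge1/2$ on $[0,\delta]$, and the density of $X_1-X_2$ is at least $\delta$ on $[-\delta,\delta]$, where $0<\delta\le1$.

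Every bounded density satisfies (D) for some $B$ and $\delta$, because the density of $X_1-X_2$ is continuous and equals $R(f)$ at zero.

Let $J$ be the smallest maximizer of $\sum_{j=1}^m(z_j^2-4\kappa)$ over $m\in\{0,\dots,\ell\}$. Then
$$\sum_{J<j\le i}z_j^2\le4\kappa(i-J)\quad(i\ge J),\qquad \sum_{i<j\le J}z_j^2>4\kappa(J-i)\quad(i<J).\tag{2}$$
The cost of selecting the pilot is controlled by the deterministic quantity
$$Z(n,h)=\sum_{J<j\le\ell}z_j^2\le4\kappa\ell .$$
For a random variable $Y$ we write $\|Y\|_{(r)}=(\mathbb E|Y|^r)^{1/r}$.

**Theorem 1.** *Assume (D) and let $r\ge2$. There is $\kappa_0=\kappa_0(B,\Lambda,p,r)$ such that, if $\kappa\ge\kappa_0$, then for all $n\ge2$, all $h\in[n^{-3/2},1]$ and all weights $w$ of scale $h$,*
$$\|U(w\hat\lambda_h)-\theta(w)\|_{(r)}^2\le C\{1+Z(n,h)\}\,\mathrm{MSE}_{0n}(w).$$
*The constant $C$ depends only on $B,\delta,\Lambda,p,r,\kappa$.*

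Two complements are proved in Section 5.3.

1. *The pilot has to depend on $h$.* For each large $n$ there are two bandwidths, and a density satisfying (D) with absolute constants, such that any one nonrandom pilot exceeds $\mathrm{MSE}_{0n}(s_h)$ by a factor of at least $c\sqrt n$ at one of the two.

2. *The bound $B$ need not be known.* One may use $\kappa=\kappa_0(\hat B,\Lambda,p,r)$, where $\hat B$ is twice the maximum of a histogram with bin width $n^{-1/2}$. Theorems 1, 2 and 4 then hold with constants depending on $f$, and with $Z$ defined from $\kappa_0(6\|f\|_\infty,\Lambda,p,r)$.

From now on $\kappa\ge\kappa_0$, with $r=24$.

## 4. Asymptotics

For a sequence of bandwidths $(h_n)$, let $D_N$ be the largest $d$ for which there are sample sizes $n_1<\dots<n_d\le N$ with
$$n_{i+1}\ge2n_i\quad\text{and}\quad h_{n_{i+1}}>h_{n_i}\qquad(1\le i<d).$$
Thus $D_N=1$ if $h_n$ is nonincreasing, and $D_N$ is bounded if $h_n\asymp n^{-\gamma}$ for some $\gamma>0$. Given weights $w_n$ of scale $h_n$ and estimators $T_n$, write
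$$Q_n(f)=\frac{\mathbb E\{T_n-\theta(w_n)\}^2}{\mathrm{MSE}_{0n}(w_n)} .$$
The main result requires no smoothness of $f$.

**Theorem 2.** *Assume (D), let $h_n\in[n^{-3/2},1]$, and let $T_n=U(w_n\hat\lambda_{h_n})$. Then for all $N\ge2$,*
$$\frac1{\log N}\sum_{n=2}^N\frac{Q_n(f)}n\le C\,D_N,$$
*where $C$ depends only on $B,\delta,\Lambda,p,\kappa$. In particular, if $h_n$ is nonincreasing, then for every $A\ge1$,*
$$\frac1{\log N}\sum_{n=2}^N\frac{1\{Q_n(f)>A\}}n\le\frac CA .$$

Both bounds have the right order, even among estimators that are not of bootstrap type.

**Theorem 3.** *Let $w_n=s_{h_n}$. There are $c>0$ and a class $\mathcal F$ of densities, satisfying (D) with common constants and having bounded $R(f'')$, with the following properties.*

*i) If $h_n=n^{-1/5}$, then for any estimators $(T_n)$ and any $A\ge1$, some $f\in\mathcal F$ satisfies*
$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n=2}^N\frac{1\{Q_n(f)>A\}}n\ge\frac cA .$$

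*ii) For all large $N$ and all integers $1\le d\le\log N/(40\log\log N)$, there are bandwidths $h_n\in[n^{-3/2},1]$ with $D_N\le d$ such that any estimators $(T_n)$ satisfy*
$$\sup_{f\in\mathcal F}\frac1{\log N}\sum_{n=2}^N\frac{Q_n(f)}n\ge c\,d .$$

By part ii), the best pilot cannot be matched within a constant for all $h$ at once, uniformly over $\mathcal F$, even on average over $n$. For bandwidth selection, however, it only has to be matched near $h_{0n}$.

Put $\hat S(h)=-R(K)/(nh)+U(s_h\hat\lambda_h)$ and define $\hat H$ by
$$\log\hat H=-\log n+\int_{1/n}^1 1\{\hat S(h)<0\}\frac{dh}h .$$
If $\hat S$ changes sign once, from negative to positive, then $\hat H$ is the point where it does so.

When $R(f'')<\infty$, the derivative of $S$ with respect to $\log h$ has order $n^{-4/5}$ at $h_{0n}$. Hence
$$\varepsilon_n^2=n^{8/5}\,\mathrm{MSE}_{0n}(s_{h_{0n}})$$
is the order of the linearized mean squared relative error of the bootstrap selector, when its pilot is chosen with knowledge of $f$.

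**Theorem 4.** *If $R(f'')<\infty$, there are $n_0$ and $C$, depending on $f$ and $\kappa$, such that for all $N\ge n_0$,*
$$\frac1{\log N}\sum_{n=n_0}^N\frac1n\,\frac{\mathbb E\log^2(\hat H/h_{0n})}{\varepsilon_n^2}\le C .$$
*Moreover, $\varepsilon_n=O(n^{-1/10})$. If $\int|t|^{2\beta}|\varphi(t)|^2dt<\infty$ for some $\beta>2$, then also*
$$\varepsilon_n=O\big(n^{-1/2}+n^{-4(\beta-2)/(4\beta+1)}\big).$$

In this average sense, one selector attains the cross-validation rate at all these densities, the root-$n$ rate when $\beta\ge17/4$, and the intermediate rates with no logarithmic loss. See Hall and Marron (1991) for lower bounds under known smoothness.

## 5. Proofs

The constants $c,C>0$ may change from line to line. For a weight $w$ of scale $h$, put
$$\omega_j=2^{j/2}w(2^{j-1}),\qquad w^m=w\,1_{I_0\cup\dots\cup I_m}.$$
By (W1) and (W2), $w\le C\omega_0u_0$ on $I_0$, and $c\,\omega_ju_j\le w\le C\omega_ju_j$ on $I_j$ for $j\ge1$. Also,
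$$\Lambda^{-1}2^{(j-i)/2}\le\omega_j/\omega_i\le\Lambda2^{(p+1/2)(j-i)}\qquad(i\le j).\tag{3}$$
Since $\rho(u)\le\Lambda u^{-2}$, we have $\|u_j\|_1\le C2^{j/2}$, $\|u_j\|_2\le C$ and $\|u_j\|_\infty\le2^{-j/2}$. Finally, $2^\ell\le2n^{3/2}$.

### 5.1. Concentration

Let $G_u(x)=\pi^{-1}\int_0^\infty u(t)\cos(tx)\,dt$ and $\psi_u=G_u*f$. Then $U(u)$ is a $U$-statistic with kernel $G_u(x-y)$. Its Hoeffding decomposition is
$$U(u)-\theta(u)=U_1(u)+U_2(u),\qquad U_1(u)=\frac2n\sum_i\{\psi_u(X_i)-\theta(u)\},$$
and the two terms are uncorrelated. By Plancherel's identity, $\|G_u\|_2^2=\|u\|_2^2/\pi$ and $\|\psi_u\|_2^2=\theta(u^2)$. Therefore
$$\mathbb E U_1(u)^2\le4B\theta(u^2)/n,\qquad \mathbb E U_2(u)^2\le C\|u\|_2^2/n^2.\tag{4}$$

We use the inequality of Giné, Latała and Zinn (2000). Let $H$ be a bounded symmetric kernel with $\mathbb EH(y,X_1)=0$ for all $y$. There is an absolute constant $C$ such that, for $x>0$, with probability at least $1-Ce^{-x}$,
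$$\Big|\sum_{i\ne j}H(X_i,X_j)\Big|\le C\Big\{n(\mathbb EH^2)^{1/2}x^{1/2}+n\|H\|_{\rm op}\,x+\big(n\sup_y\mathbb EH^2(y,X_1)\big)^{1/2}x^{3/2}+\|H\|_\infty x^2\Big\}.$$
The operator norm is taken in $L^2(f\,dx)$.

**Lemma 1.** *Let $V\subset\{0,\dots,\ell\}$ have minimum $i$, and let $z^*=\max_{j\in V}z_j$. Suppose that $|u|\le\sum_{j\in V}|c_j|u_j$ with $\sum c_j^2\le1$. Then for $x\ge1$,*
$$\mathbb P\Big(n|U(u)-\theta(u)|>C(1+\sqrt{z^*})\{\sqrt x+(2^{-i/2}+n^{-1/8})x^2\}\Big)\le Ce^{-x},$$
*where $C$ depends only on $B$ and $\Lambda$. Consequently, $n\|U(u)-\theta(u)\|_{(k)}\le C_k(1+\sqrt{z^*})$ for every $k$. Both bounds hold for $U_2(u)$ without the factor $1+\sqrt{z^*}$.*

*Proof.* The bands are disjoint, so $\|u\|_2\le C$, $\|u\|_\infty\le2^{-i/2}$ and $\|u\|_1\le Cn^{3/4}$. For the doubly centered version $H$ of $G_u(x-y)$,
$$\sup_y\mathbb EH^2(y,X_1)\le4B\|G_u\|_2^2,\qquad \|H\|_{\rm op}\le B\|u\|_\infty,\qquad \|H\|_\infty\le C\|u\|_1 .$$
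This gives the claim for $U_2$.

For $U_1$, we have $n\theta(u^2)\le\sum c_j^2z_j\le z^*$. By the Cauchy–Schwarz inequality,
$$\|\psi_u\|_\infty\le\frac1\pi\int|u||\varphi|\le\sum_{j\in V}|c_j|\{\|u_j\|_1z_j/n\}^{1/2}\le C\sqrt{z^*}\,n^{-1/8}.$$
Bernstein's inequality completes the proof. ∎

### 5.2. Reduction to dyadic cutoffs

Put $e(m)=\|U(w^m)-\theta(w)\|_{(2)}+\omega_m/n$.

**Lemma 2.** *Under (D), $\min_me(m)^2\le C\,\mathrm{MSE}_{0n}(w)$.*

*Proof.* Fix a pilot $\lambda$ with mean squared error $\sigma^2$. Its absolute bias is $b=\theta(w(1-\lambda))\le\sigma$. We first show that
$$\sqrt t\,w(t)\lambda(t)\le Cn\sigma\qquad(\delta/2\le t\le1/h).\tag{5}$$

Write $G=G_{w\lambda}$. The variance formula for $U$-statistics gives $\operatorname{Var}G(X_1-X_2)\le n^2\sigma^2$. Let $\eta_0$ be the autocorrelation of $\operatorname{sign}(x)1\{|x|\le1/2\}$. It is supported on $[-1,1]$, has integral zero, and has Fourier transform $16\sin^4(s/4)/s^2\ge0$.

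Put $T=2t/\delta^2$ and $\eta(x)=T\eta_0(Tx)$, so that $\eta$ is supported on $[-\delta,\delta]$. Apply Plancherel's identity and keep only the frequencies in $[t/2,t]$. This gives
$$\int G\eta\ge c\,t\,w(t)\lambda(t).$$
On the other hand, by (D),
$$\int G\eta=\int\{G-\theta(w\lambda)\}\eta\le\{\operatorname{Var}G(X_1-X_2)/\delta\}^{1/2}\|\eta\|_2\le Cn\sigma\sqrt t .$$
This proves (5).

Let $m$ be the largest index in $\{0,\dots,\ell\}$ with $\lambda(2^{m-1})\ge1/2$. Then $\omega_m\le Cn\sigma$ by (5). If there is no such index, take $m=0$. The same bound then follows from (5) when $\lambda(\delta/2)\ge1/2$. Otherwise it follows from $b\ge c\,\omega_0$, obtained by integrating over $[\delta/2,\delta]$.

In all cases $\lambda\le1/2$ outside $I_0\cup\dots\cup I_m$. Hence $\theta(w-w^m)\le2b$, and $v=w^m-w\lambda$ satisfies $|v|\le w(1-\lambda)$.

We also have $\|v\|_\infty\le Cn\sigma$. Indeed, $|v|\le C\omega_m$ on $I_0\cup\dots\cup I_m$. Elsewhere $|v|=w\lambda$, which is bounded by (5) for $t\le1/h$, and is at most $\Lambda w(1/h)\lambda(1/h)$ for $t>1/h$. By (4),
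$$\mathbb E U_1(v)^2\le C\|v\|_\infty b/n\le C\sigma^2 .$$
Finally, $\mathbb E U_1(w\lambda)^2\le\sigma^2$ and $\mathbb E U_2(w^m)^2\le C\omega_m^2/n^2$. Thus $e(m)\le C\sigma$. ∎

### 5.3. Proof of Theorem 1

Fix $m$ and write $Z=Z(n,h)$. By Lemma 2 it suffices to prove
$$\|U(w^{\hat J})-\theta(w)\|_{(r)}\le C(1+Z)^{1/2}e(m).$$

*The fixed cutoff.* The absolute bias of $U(w^m)$ is at most $e(m)$. Lemma 1 and (3) give $\|U_2(w^m)\|_{(r)}\le C\omega_m/n$. Since $\|\psi_{w^m}\|_\infty\le\|G_{w^m}\|_2\|f\|_2\le C\omega_m$, Bernstein's inequality gives $\|U_1(w^m)\|_{(r)}\le Ce(m)$. Therefore $\|U(w^m)-\theta(w)\|_{(r)}\le Ce(m)$.

It remains to bound $U(w^{\hat J})-U(w^m)$. Apply Lemma 1 to a single band and use $y\sqrt{z_j}\le z_j+y^2$. This yields
$$n|U(w1_{I_j})|\le C\omega_j(z_j+\zeta_j),\tag{6}$$
where $\zeta_j\ge0$ and $\|\zeta_j\|_{(k)}\le C_k$ for every $k$.

*Cutting too early.* Let $Y^2=\sum_{j>\hat J}z_j^2$, with $Y\ge0$. If $\hat J\ge J$, then $Y^2\le Z$. If $\hat J=i<J$, then $Y^2=Z+y_i^2$, where by (2)
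$$y_i^2=\sum_{i<j\le J}z_j^2>4\kappa(J-i).$$
On this event, (1) implies $\sum_{i<j\le J}\hat z_j^2\le\kappa(J-i)<y_i^2/4$. Hence
$$\sum_{i<j\le J}(z_j/y_i)(z_j-\hat z_j)\ge y_i/2 .$$
The moment bound of Lemma 1, with $z^*\le y_i$ and $k=2r+8$, gives $\mathbb P(\hat J=i)\le Cy_i^{-r-4}$. Since $\sum_{i<J}y_i^{-4}\le C$, we obtain $\|Y\|_{(r)}\le\sqrt Z+C$.

On $\{\hat J<m\}$, (3) and (6) give
$$n|U(w^{\hat J})-U(w^m)|\le C\omega_mY+C\sum_{j\le m}\omega_j\zeta_j .$$
The $L^r$ norm of the right side is at most $C\omega_m(1+Z)^{1/2}$, as required.

*Cutting too late.* Put $\tau=ne(m)\ge\omega_m$. The bands contribute to the bias with the same sign, so
$$\sum_{j>m}\omega_jz_j\le C_0\tau,$$
where $C_0$ depends only on $\Lambda$ and $p$. Let $m'\ge m$ be the largest index with $\omega_{m'}\le\tau$. Then $z_j\le C_0$ for all $j>m'$.

Suppose that $\hat J=m'+i$ with $i\ge1$. Put $k=\lceil i/2\rceil$ and $V=\{m'+i-k+1,\dots,m'+i\}$. All elements of $V$ exceed $m'$ and are at least $k$. By (1), $\sum_V\hat z_j^2\ge\kappa k$, so
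$$\Big\{\sum_{j\in V}(\hat z_j-z_j)^2\Big\}^{1/2}\ge(\sqrt\kappa-C_0)\sqrt k .$$
The left side is at most twice the maximum of $\sum_Vc_j(\hat z_j-z_j)$ over a $1/2$-net of the unit sphere with at most $5^k$ points.

Apply Lemma 1 to each point of the net, with $x=A_0k$. Because $k\le\ell\le C\log n$, the threshold in that lemma is at most $C(A_0)\sqrt k$. Choosing first $A_0$ and then $\kappa_0$ large enough, we get
$$\mathbb P(\hat J=m'+i)\le C5^ke^{-A_0k}\le C2^{-2r(p+1)i}.$$
By the Cauchy–Schwarz inequality, $\|\zeta_j1\{\hat J\ge j\}\|_{(r)}\le C2^{-(p+1)(j-m')}$ for $j>m'$.

On $\{\hat J>m\}$, (6) gives
$$n|U(w^{\hat J})-U(w^m)|\le C\tau+C\sum_{j\le m'}\omega_j\zeta_j+C\sum_{j>m'}\omega_j\zeta_j1\{\hat J\ge j\}.$$
By (3), the $L^r$ norm of the right side is at most $C\tau$. ∎

*Proof of the first complement.* Let $f_0$ be the density with characteristic function $\varphi_0(t)=(1-2|t|)_+$. Take $f(x)=f_0(x)(1+\frac12\cos\nu x)$ with $\nu=\lceil n^{1/5}\rceil$.

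If $\lambda(\nu-1/2)<1/2$, the bias at $h=1/\nu$ is bounded away from zero, whereas cross-validation has mean squared error $O(1/n)$. Otherwise take $h=n^{-1/6}$. By (5) at $t=1/h$, the mean squared error of $\lambda$ is at least $cn^{-11/6}$. By (4), that of the pilot $1_{(0,1/2]}$ is $O(n^{-7/3})$, its bias being exponentially small. ∎

*Proof of the second complement.* Take $B=\|f\|_\infty$, and take $\kappa_0$ nondecreasing in $B$. Every bin has expected count at most $B\sqrt n$. The bin averages of $f$ converge to $f$ in $L^1$, so for large $n$ some bin has expected count at least $\frac34B\sqrt n$.

Use Chernoff's lower tail bound for that bin. For the upper tail, sum $\mathbb P(\mathrm{Bin}(n,q)\ge k)\le(enq/k)^k$ over all bins, with $k=\lceil3B\sqrt n\rceil$. It follows that $\mathbb P(\hat B\notin[B,6B])$ decreases faster than any power of $n$. This event is negligible, because the error is always at most $\|w\|_1\le n^C\omega_0$, while $e(m)\ge c\,\omega_0/n$.

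Since $\hat J$ is nonincreasing in $\kappa$, outside that event it lies between the indices selected with the constants for $6B$ and for $B$. Use the former in the argument for cutting too early, and the latter in the argument for cutting too late. ∎

### 5.4. Proof of Theorem 2

The next lemma says that a large value of $Z$ must be followed by a comparable advance of $J$. Along nonincreasing bandwidths, the total advance is limited by the number of bands.

**Lemma 3.** *There is $q=q(\Lambda)\ge2$ with the following property. Suppose that $(n_k,h_k)$, $k=1,\dots,k_0$, satisfy $n_{k+1}\ge qn_k$ and $h_{k+1}\le h_k\le1$. Then*
$$\sum_{k=1}^{k_0}Z(n_k,h_k)\le24\kappa\,\ell_{k_0},$$
*where $\ell_k$ is the value of $\ell$ for $h_k$.*

*Proof.* Consider two consecutive pairs, and mark the later one with primes. Then $\ell'\ge\ell$, and $z_j'=(n'/n)z_j$ for $j<\ell$.

For the last band, we claim that
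$$\rho(th)\le C4^{\ell-j}\rho(th')\qquad(t\in I_j',\ \ell\le j\le\ell').$$
For $j<\ell'$ this follows from $\rho(th')=1$ and $\rho(u)\le\Lambda u^{-2}$. For $j=\ell'$ we have $th'>1/2$, so $\rho(th)\le4\Lambda(h'/h)^2\rho(th')$, and $h'/h\le2^{1+\ell-\ell'}$.

The claim gives $u_\ell\le C\sum_{j=\ell}^{\ell'}2^{\ell-j}u_j'$. By the Cauchy–Schwarz inequality, for $q$ large enough,
$$z_j'^2\ge2z_j^2\quad(j<\ell),\qquad \sum_{j=\ell}^{\ell'}z_j'^2\ge2z_\ell^2.\tag{7}$$
We deduce that
$$Z\le\tfrac12Z'+4\kappa(J'-J)_+,\qquad (J-J')_+\le\ell'-\ell.\tag{8}$$

If $J'\ge\ell$, the first inequality follows from $Z\le4\kappa(\ell-J)$. If $J'<\ell$, the terms of $Z$ with $j\le J'$ add up to at most $4\kappa(J'-J)_+$ by (2). The other terms add up to at most $Z'/2$ by (7).

For the second inequality, suppose that $J'<J$. If $J<\ell$, then (2) and (7) give $\sum_{J'<j\le J}z_j'^2>8\kappa(J-J')$, which contradicts (2) for the later pair. So $J=\ell$, and
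$$8\kappa(\ell-J')<Z'\le4\kappa(\ell'-J').$$
This gives $J-J'<\ell'-\ell$ and proves (8).

By (8), the decreases of $J_k$ add up to at most $\ell_{k_0}$. Its increases therefore add up to at most $2\ell_{k_0}$. Sum the first inequality in (8) and use $Z_{k_0}\le4\kappa\ell_{k_0}$ to get $\sum Z_k\le\frac12\sum Z_k+12\kappa\ell_{k_0}$. ∎

In each nonempty range $[2^k,2^{k+1})\cap[2,N]$, choose $n_k$ to maximize $Z(n,h_n)$. Divide the indices $k$ into residue classes modulo $1+\lceil\log_2q\rceil$. Within a class, consecutive sample sizes differ by a factor of at least $q$.

Label each $k$ with the length of the longest strictly increasing subsequence of $(h_{n_k})$, within its class, that ends at $k$. There are at most $D_N$ labels. The bandwidths with a common class and label are nonincreasing, so Lemma 3 applies to them. Hence
$$\sum_{n=2}^N\frac{Z(n,h_n)}n\le\sum_kZ(n_k,h_{n_k})\le CD_N\log N.\tag{9}$$
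Theorem 1 gives $Q_n(f)\le C\{1+Z(n,h_n)\}$, which proves the first assertion. The second follows by Markov's inequality. ∎

### 5.5. Proof of Theorem 3

The slope weight satisfies
$$0\le s_h(t)\le(u^4+2u^2/n)e^{-u^2/2},\qquad u=th.\tag{10}$$
Using (4) for the pilot $\lambda\equiv1$, we obtain for $h\le1$
$$\theta(s_h)\le C(h^4+h^2/n),\qquad \mathrm{MSE}_{0n}(s_h)\le C\{h^4/n+1/(n^2h)\},\tag{11}$$
where $C$ depends only on bounds for $f$ and $R(f'')$.

With $f_0$ as in Section 5.3, let $\mathcal F$ consist of the densities
$$f(x)=f_0(x)\Big(1+\sum_{l\ge1}c_l\cos lx\Big),\qquad \sum|c_l|\le\tfrac12,\quad\sum l^4c_l^2\le1 .$$
They lie between $f_0/2$ and $3f_0/2$, and for $t>0$,
$$|\varphi(t)|^2=\varphi_0(t)^2+\tfrac14\sum_lc_l^2\varphi_0(t-l)^2 .$$
So $\mathcal F$ has the stated properties. Also, $\theta=\theta(s_h)$ does not depend on the signs of the $c_l$, and is nondecreasing in each $c_l^2$.

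**Lemma 4.** *Let $\bar f\in\mathcal F$ have zero coefficients on a finite set $V$. For signs $\xi\in\{-1,1\}^V$, let $f_\xi\in\mathcal F$ be obtained by inserting the coefficients $\xi_lc_l$, $l\in V$, where $n\max_Vc_l^2\le1/2$. Put $\Delta=\theta_{f_\xi}-\theta_{\bar f}>0$ and $\chi=n^2\sum_Vc_l^4$. If*
$$\mathbb E_{\bar f}(T_n-\theta_{\bar f})^2\le\Delta^2e^{-\chi}/64,$$
*then $\mathbb E_{f_\xi}(T_n-\theta_{f_\xi})^2\ge\Delta^2/8$ for at least half of the vectors $\xi$.*

*Proof.* Define
$$\Gamma_{ll'}=nc_lc_{l'}\int\frac{f_0^2(x)}{\bar f(x)}\cos lx\cos l'x\,dx .$$
The functions $\sqrt2\cos lx$ are orthonormal under $f_0$, and $\bar f\ge f_0/2$. Thus $0\le\Gamma\le\operatorname{diag}(nc_l^2)$ as quadratic forms.

Under $\bar f$, the likelihood ratio of the uniform mixture over $\xi$ has second moment
$$\mathbb E(1+\xi^\top\Gamma\xi'/n)^n\le\mathbb E e^{\xi^\top\Gamma\xi'}\le\det(I-\Gamma^2)^{-1/2}\le e^\chi .$$
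Here $\xi,\xi'$ are independent uniform sign vectors. The middle step replaces each in turn by a Gaussian vector, using $\cosh x\le e^{x^2/2}$.

The event $|T_n-\theta_{\bar f}|\ge\Delta/2$ has probability at most $e^{-\chi}/16$ under $\bar f$. By the Cauchy–Schwarz inequality, its mixture probability is at most $1/4$. It therefore has probability at most $1/2$ under at least half of the $f_\xi$. Outside this event, $|T_n-\theta_{f_\xi}|\ge\Delta/2$. ∎

By a *block at $\nu$ of size $\gamma$* we mean coefficients $\pm\gamma$ at the integers in $[\nu,2\nu)$. If $\nu h\in[1/2,1]$, such a block adds at least $c\gamma^2\nu$ to $\theta(s_h)$.

*Part i).* Let $\alpha$ be a large constant multiple of $A$, and put
$$b=\lceil e^{2\alpha}\rceil,\qquad \nu_i=b^i,\qquad \gamma_i^2=\sqrt\alpha\,\nu_i^{-11/2}\qquad(i\ge1).$$
Draw $f$ at random as follows. Independently for each $i$, the block at $\nu_i$ is absent with probability $1/2$. Otherwise it has size $\gamma_i$ and uniform signs. All these densities belong to $\mathcal F$ when $\alpha$ is large.

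Fix $i$, write $\nu=\nu_i$, let $n\in[\nu^5,2\nu^5)$, and condition on the other blocks. In Lemma 4 we have $\chi\le4\alpha$ and $\Delta^2\ge c\alpha\nu^{-9}$. By (11), $\mathrm{MSE}_{0n}\le C\nu^{-9}$ at every $f_\xi$.

At $\bar f$, use the pilot $1_{(0,2\nu/b]}$. Its bias comes only from the later blocks, and is at most $C\sqrt\alpha\,(b\nu)^{-9/2}$. Its variance is at most $Cb^{-4}\nu^{-9}$ by (4), (10) and (11). So $\mathrm{MSE}_{0n}\le Ce^{-8\alpha}\nu^{-9}$ at $\bar f$.

Consequently, either $Q_n(\bar f)>A$, or Lemma 4 applies and $Q_n(f_\xi)\ge c\alpha>A$ for at least half of the signs. In both cases $Q_n(f)>A$ has probability at least $1/4$.

Each range $[\nu_i^5,2\nu_i^5)$ has $\sum1/n\ge\log2$, and there are $\log N/(5\log b)+O(1)$ such ranges below $N$. By the reverse Fatou lemma, the upper limit in i) has expectation at least $\log2/(20\log b)\ge c/A$. Some $f$ attains this bound.

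*Part ii).* Put $\alpha=(\log N)/24$ and $b=\lceil\log N\rceil$. For $1\le i\le d$, put
$$n_i=2^{i-d-1}N,\qquad \nu_i=b^{d-i}\lceil N^{1/6}\rceil,\qquad \gamma_i^2=\frac{\sqrt\alpha}{n_i\sqrt{\nu_i}} .$$
For large $N$ we have $N^{1/6}\le\nu_i\le N^{1/5}$ and $n_i=N^{1-o(1)}$. Take $h_n=1$ for $n\le n_1$, and $h_n=1/\nu_i$ for $n_i<n\le2n_i$. Then $D_N\le d$.

Let $f_\xi$ contain all $d$ blocks, with signs $\xi$. Let $\bar f_{i,\xi}$ retain only the blocks with index less than $i$. These densities belong to $\mathcal F$ for large $N$.

Fix $n\in(n_i,2n_i]$, write $\nu=\nu_i$, and apply Lemma 4 to the blocks with index at least $i$. We have
$$\chi\le6\alpha=\tfrac14\log N,\qquad \Delta^2\ge c\alpha\nu/n^2 .$$
The blocks with index less than $i$ lie where $th_n\ge b-1$. By (10), their contributions to $\theta(s_{h_n})$ and $\theta(s_{h_n}^2)$ are smaller than any power of $1/N$.

At $f_\xi$ we therefore have
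$$\theta(s_{h_n}^2)\le C(\nu^{-8}+\sqrt{\alpha\nu}/n)\le C\nu/n,$$
so that $\mathrm{MSE}_{0n}\le C\nu/n^2$ by (4). At $\bar f_{i,\xi}$, the pilot $1_{(0,1/2]}$ gives
$$\mathrm{MSE}_{0n}\le C\nu^{-8}/n\le CN^{-1/2}\nu/n^2 .$$

Thus either $Q_n(\bar f_{i,\xi})>N^{1/5}$, or Lemma 4 applies and $Q_n(f_\xi)\ge c\alpha$ for at least half of the remaining signs. Averaging over all signs,
$$\mathbb E_\xi\Big\{\frac{2Q_n(f_\xi)}{c\alpha}+\frac{Q_n(\bar f_{i,\xi})}{N^{1/5}}\Big\}\ge1 .$$
Let $W=\sup_{f\in\mathcal F}\sum_{n=2}^NQ_n(f)/n$. Summing over $n$ with weights $1/n$ gives
$$\frac{2W}{c\alpha}+\frac{dW}{N^{1/5}}\ge\frac d2 .$$
Hence $W\ge\min(c\alpha d/8,\,N^{1/5}/4)\ge c'd\log N$. ∎

### 5.6. Proof of Theorem 4

Here $f$ is bounded, constants may depend on $f$, and $n$ is large. Write $h=e^x$, $h_0=h_{0n}=e^{x_0}$, $y=|x-x_0|$ and $\mu(h)=1/(nh)+h^4$. Direct differentiation gives
$$|\partial_x\log s_h(t)|\le4+t^2h^2.\tag{12}$$

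*The true slope.* The MISE is bounded away from zero outside $(1/n,1)$, and tends to zero at $h=n^{-1/5}$. So $h_0$ is a zero of $S$ in $(1/n,1)$.

By (D), $\theta(s_h)\ge ch^4$ for $h\le1$. Together with (11), this shows that outside a window $[c_1n^{-1/5},c_2n^{-1/5}]$, one of the two terms of $S$ is at least twice the other in absolute value.

Inside the window, $h^{-4}\theta(\partial_xs_h)\to4R(f'')>0$ uniformly, by (10), (12) and dominated convergence. Thus $\partial_xS\asymp n^{-4/5}$ there. It follows that $h_0\asymp n^{-1/5}$, that $S(h)$ has the sign of $x-x_0$ on $[1/n,1]$, and that
$$|S(h)|\ge c\,\mu(h)\min(1,y)\qquad(1/n\le h\le1).\tag{13}$$

Let $\mathcal E$ be the set of $x\in[-\log n,0]$ at which $|\hat S-S|\ge|S|$. Then $|\log(\hat H/h_0)|$ is at most the Lebesgue measure $|\mathcal E|$. Any measurable set satisfies $|\mathcal E|^2\le4\int_{\mathcal E}y\,dx$. Hence
$$\mathbb E\log^2(\hat H/h_0)\le4\int_{-\log n}^0y\,\mathbb P(x\in\mathcal E)\,dx.\tag{14}$$
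We will also use $\varepsilon_n\ge c/n$, which follows from Lemma 2 and $\omega_0\ge ch_0^4$.

*Bandwidths with $y\ge1/\log n$.* By (11) and the weighted inequality of arithmetic and geometric means,
$$\mathrm{MSE}_{0n}(s_h)\le Cn^{-1/5}\mu(h)^2 .$$
Apply Theorem 1 with $r=24$ and $Z\le C\log n$. Then (13) and Markov's inequality give
$$\mathbb P(x\in\mathcal E)\le C\{n^{-1/10}(\log n)^{3/2}\}^{24}.$$
These bandwidths contribute $O(n^{-2})$ to (14).

*Bandwidths with $y<1/\log n$.* Put $u=th_0$. Use (12) when $u^2\le20\log n$, and (10) otherwise, to get $s_h\le Cs_{h_0}+Cn^{-5}$. So the absolute bias of any pilot at $h$ is at most $C$ times its absolute bias at $h_0$, plus $Cn^{-5}$.

The same two inequalities give
$$|s_h-s_{h_0}|\le Cy(u^4+u^2/n)e^{-u^2/4}.$$
By (4), the standard deviation of $U((s_h-s_{h_0})\lambda)$ is then at most $Cyn^{-9/10}$ for every pilot $\lambda$. Therefore
$$\mathrm{MSE}_{0n}(s_h)^{1/2}\le Cn^{-4/5}(\varepsilon_n+yn^{-1/10}).$$

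Let $Z_n^*$ be the supremum of $Z(n,h)$ over these bandwidths. Theorem 1 and (13) give
$$\mathbb P(x\in\mathcal E)\le C\min\big\{1,(1+Z_n^*)^{12}(\varepsilon_n/y)^{24}\big\}+Cn^{-2}.$$
Substituting both ranges in (14),
$$\mathbb E\log^2(\hat H/h_0)\le C(1+Z_n^*)\varepsilon_n^2 .$$

Choose $h_n$ with $|\log(h_n/h_0)|<1/\log n$ and $Z(n,h_n)\ge Z_n^*-1$, and put $h_n=1$ for $n<n_0$. Since $h_n\asymp n^{-1/5}$, this sequence has bounded $D_N$. The first assertion now follows from (9).

*The size of $\varepsilon_n$.* The bound $O(n^{-1/10})$ follows from (11). For the other bound, use the pilot $1_{(0,T]}$ with $T\ge1$. Its bias is at most $Ch_0^4T^{4-2\beta}$. By (4) and (10), its variance is at most
$$Ch_0^8\big\{(1+T^{8-2\beta})/n+T^9/n^2\big\}.$$
Taking $T=n^{2/(4\beta+1)}$, so that $T^{2\beta}\le n$, completes the proof. ∎

## 6. Bibliography

[1] Bauer, F. and Reiß, M. (2008). Regularization independent of the noise level: an analysis of quasi-optimality. *Inverse Problems*, **24**, 055009.

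[2] Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A*, **50**, 381–393.

[3] Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, **24**, 2524–2535.

[4] Chacón, J. E. (2007). Bootstrap bandwidth selection using an $h$-dependent pilot bandwidth. Extended abstract, European Young Statisticians Meeting.

[5] Chacón, J. E., Montanero, J. and Nogales, A. G. (2008). Bootstrap bandwidth selection using an $h$-dependent pilot bandwidth. *Scand. J. Statist.*, **35**, 139–157.

[6] Chiu, S.-T. (1991). Bandwidth selection for kernel density estimation. *Ann. Statist.*, **19**, 1883–1905.

[7] Efromovich, S. and Low, M. (1996). On Bickel and Ritov's conjecture about adaptive estimation of the integral of the square of density derivative. *Ann. Statist.*, **24**, 682–686.

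[8] van Erven, T., Grünwald, P. and de Rooij, S. (2012). Catching up faster by switching sooner. *J. R. Stat. Soc. Ser. B*, **74**, 361–417.

[9] Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for $U$-statistics. In *High Dimensional Probability II*, 13–38. Birkhäuser, Boston.

[10] Giné, E. and Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. *Bernoulli*, **14**, 47–61.

[11] Hall, P. and Marron, J. S. (1991). Lower bounds for bandwidth selection in density estimation. *Probab. Theory Related Fields*, **90**, 149–173.

[12] Hall, P., Marron, J. S. and Park, B. U. (1992). Smoothed cross-validation. *Probab. Theory Related Fields*, **92**, 1–20.

[13] Jones, M. C., Marron, J. S. and Park, B. U. (1991). A simple root $n$ bandwidth selector. *Ann. Statist.*, **19**, 1919–1932.

[14] Laurent, B. (2005). Adaptive estimation of a quadratic functional of a density by model selection. *ESAIM Probab. Stat.*, **9**, 1–18.

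[15] Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, **35**, 454–466.

[16] Loader, C. R. (1999). Bandwidth selection: classical or plug-in? *Ann. Statist.*, **27**, 415–438.

[17] Sheather, S. J. and Jones, M. C. (1991). A reliable data-based bandwidth selection method for kernel density estimation. *J. R. Stat. Soc. Ser. B*, **53**, 683–690.

[18] Spokoiny, V. and Willrich, N. (2015). Bootstrap tuning in ordered model selection. arXiv:1507.05034.
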